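# The Price of Growth in Networks of Strategic Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rating protocols induce strategic agents to share information by promising them future service. When new agents join, the network should be redesigned, but earlier promises must still be kept. Xu, Song and van der Schaar proposed restarting the protocol at random times. We determine how far this can be improved in the worst case. Our benchmark is the welfare of the best static protocol for the current network, summed over $T$ periods. For arbitrary concave benefits, the fraction of the benchmark that can be guaranteed is exactly $1/H_T$, where $H_T$ is the harmonic number. If benefits are bounded and the incentive constraints can be met with a uniform margin, the optimal worst-case loss with $N$ agents is $\Theta(N\sqrt T)$, and random restarts attain it. If benefits are also uniformly curved, as in cooperative estimation, it is $\Theta(NT^{1/3})$, and random restarts do not attain it. The last two lower bounds use heterogeneous agents of degree at most three, and require $N=\Omega(T^{1/2})$ and $N=\Omega(T^{2/3})$ respectively. Our protocols are online, use two ratings and assume perfect monitoring. Our lower bounds hold for every Nash equilibrium, even when all arrivals are known in advance.

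## I. Introduction

In an information sharing network, each agent pays for what it sends and benefits from what it receives. A strategic agent therefore sends something today only in return for service tomorrow. Xu, Song and van der Schaar [1] showed that, on a fixed network, a rating protocol can sustain a sharing pattern exactly when each agent's cost is at most its discounted benefit. The best protocol is then the solution of a convex program. For growing networks they proposed *refreshing*: in each period, with probability $\rho$, the program is solved again and all ratings are reset. They tuned $\rho$ by simulation. This leaves open how much refreshing loses and whether any other scheme loses less.

Two features shape the answer. First, growth only adds options. Every pattern that was sustainable remains so, and an obedient network could switch to each new optimum at once. Second, a strategic network carries debts. If a redesign lowers the benefit of an agent whose constraint is binding, that agent has no reason to work in the preceding period. So it may be impossible to move directly from one sustainable pattern to another.

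We quantify this friction in three regimes.

1. **Arbitrary concave benefits (Theorem 1).** Some debts can never be retired. An online protocol that knows $T$ obtains a $1/H_T$ fraction of the benchmark, and no larger fraction can be guaranteed. The attainable fraction can tend to zero even if every snapshot of the network has price of anarchy arbitrarily close to one.
2. **Bounded benefits with a uniform incentive margin (Theorems 2 and 3).** The optimal worst-case loss is $\Theta(N\sqrt T)$ for $N=\Omega(\sqrt T)$. Well-tuned refreshing has the optimal order (Proposition 1).
3. **The same, with curved benefits (Theorems 2 and 3).** The optimal worst-case loss is $\Theta(NT^{1/3})$ for $N=\Omega(T^{2/3})$. A mixture of two designs gives extra slack to exactly those agents whose benefits are changing, and our protocol uses this slack to move faster. Refreshing can lose $\Omega(N\sqrt T)$ even with the utility function of the running example of [1].

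Section II discusses related works and Section III sets up the model. Section IV describes the protocols. Section V analyzes their performance and gives the matching lower bounds. Section VI concludes. The main construction is in the Appendix.

## II. Related Works

The closest work is [1], from which we take the model, the static design program and the refreshing protocol. Rating protocols descend from Kandori's social norms [2]. Xiao and van der Schaar [3] use nonstationary recommendations to overcome monitoring errors in a fixed population. The quantitative bounds for repeated games in [4], [5] concern discounting and monitoring in a fixed stage game. Here the discount factor is fixed, monitoring may be perfect, and the loss comes from growth.

It is known from the theory of relational contracts that past promises can bias later decisions [6], [7]. We are not aware of earlier worst-case bounds on the resulting loss in a growing network.

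Several tools are borrowed. Time-varying multipliers are standard in turnpike theory [8]. Spreading an irrevocable budget over time, as in Theorem 1, is familiar from one-way trading [9]. Our main construction uses a growing path whose parity keeps changing, a standard obstruction in online matching with replacements [10]. There, the cost of a change is part of the objective. Here changes are free, and their cost has to be derived from incentives. Finally, our curvature assumption is a form of exp-concavity, which also improves the exponent of dynamic regret from $1/2$ to $1/3$ in online learning [11]. That regret comes from not knowing the future, whereas ours persists under full foresight.

Table I summarizes the results.

**Table I. Comparison with refreshing.** The lower bounds in the last column hold in the ranges of $N$ given above.

| Assumptions | Refreshing [1] | Our online protocols | Worst case, any equilibrium |
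|---|---|---|---|
| Concavity | no guarantee given | fraction $1/H_T$ | fraction $1/H_T$ |
| Margin | loss $O(N\sqrt T)$ | loss $O(N\sqrt T)$ | loss $\Omega(N\sqrt T)$ |
| Margin and curvature | can lose $\Omega(N\sqrt T)$ | loss $O(NT^{1/3})$ | loss $\Omega(NT^{1/3})$ |

## III. System Model

A *growing network* is an exogenous sequence of undirected graphs $G_0\subseteq G_1\subseteq\cdots$ whose union is finite. An agent is *present* once it has a neighbor. In period $t$, the agents simultaneously choose efforts $a_{ij}\in[0,1]$, where $a_{ij}$ is sent from $i$ to $j$ and is zero unless $ij\in G_t$. The sets $\mathcal A_t$ of such profiles increase with $t$.

Agent $i$ pays $c_i(a)=\sum_j a_{ij}$ and obtains a benefit $b_i(a)$. The benefit is a continuous, concave, nondecreasing function of the efforts that $i$ receives, with $b_i(0)=0$. The agent's utility is $b_i-c_i$, discounted over an infinite horizon by $\delta\in(0,1)$. Define the *welfare* and the *slack* of agent $i$ by
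$$W(a)=\sum_i\big(b_i(a)-c_i(a)\big),\qquad s_i(a)=\delta b_i(a)-c_i(a).$$
Both are concave in $a$.

### A. Static Protocols: The Benchmark

Call $a$ *sustainable* if $s_i(a)\ge0$ for all $i$. This is the condition of [1, Theorem 2]. In a sustainable profile every utility is nonnegative.

Let $x_t^*$ maximize $W$ over the sustainable profiles in $\mathcal A_t$, and put $V_t^*=W(x_t^*)$. Then $V_t^*$ is nonnegative and nondecreasing in $t$. The price of anarchy of the snapshot $G_t$, in the sense of [1], is $V_t^{opt}/V_t^*$, where $V_t^{opt}=\max_{\mathcal A_t}W$.

For a possibly random sequence of play $a(t)$, define
$$\mathcal V_T=\sum_{t=0}^{T-1}V_t^*,\qquad \mathcal W_T=\sum_{t=0}^{T-1}\mathbb E\,W(a(t)),\qquad R_T=\mathcal V_T-\mathcal W_T .$$
We call $R_T$ the *loss*. The following assumptions are used only where stated.

*Assumption 1 (margin).* All benefits are at most $B$. For each $t$ there is $z_t\in\mathcal A_t$ with $s_i(z_t)\ge\gamma>0$ for every agent present at $t$.

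*Assumption 2 (curvature).* There is $\mu>0$ such that, for all $i$, all profiles $a,a'$ and all $p\in[0,1]$,
$$b_i\big((1-p)a+pa'\big)\ge(1-p)b_i(a)+p\,b_i(a')+\mu\,p(1-p)\big(b_i(a)-b_i(a')\big)^2 .$$

### B. Example: Cooperative Estimation

In the running example of [1], an agent that receives total effort $x$ has benefit $r^2x/(1+x)$.

Assumption 2 holds with $\mu=1/r^2$. To see this, put $X=1+x$, $X'=1+x'$ and $\bar X=(1-p)X+pX'$. The gain from mixing is $r^2p(1-p)(X-X')^2/(XX'\bar X)$. The squared difference of benefits is $r^4(X-X')^2/(XX')^2$, and $\bar X\le XX'$.

Assumption 1 holds with $B=r^2$ if degrees are at most $d$ and $\delta r^2>1$. Let every link carry $\zeta=\min\{1,(\delta r^2-1)/(2d)\}$ in both directions. Each present agent then has slack at least $\zeta(\delta r^2-1)/(\delta r^2+1)$.

### C. Strategic Agents

In our lower bounds, an *equilibrium* is any pure or mixed Nash equilibrium of the game in which the whole sequence $(G_t)$ is common knowledge. Any monitoring structure and any correlation device are allowed. Write $\bar b_i(t)$ and $\bar c_i(t)$ for expected benefit and cost, and let
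$$U_i(t)=\sum_{u\ge t}\delta^{u-t}\big(\bar b_i(u)-\bar c_i(u)\big).$$

**Lemma 1.** *In every equilibrium the following hold for each agent $i$.*

*(1) $U_i(t)\ge\bar b_i(t)$ for all $t$.*

*(2) If $\lambda(-1),\dots,\lambda(T-1)\in[0,\Lambda]$ satisfy $\lambda(t)\ge\delta\lambda(t-1)$, then*
$$\sum_{t=0}^{T-1}\big[\delta\lambda(t-1)\bar b_i(t)-\lambda(t)\bar c_i(t)\big]\ge-\frac{\Lambda\max b_i}{1-\delta}.$$

*Proof.* Agent $i$ can follow its strategy before period $t$ and send nothing from then on. Its earlier utilities and its benefit in period $t$ are unchanged, and its later utilities are nonnegative. This proves (1).

For (2), substitute $\bar c_i(t)=\bar b_i(t)+\delta U_i(t+1)-U_i(t)$. The summand becomes
$$\delta\lambda(t-1)\bar b_i(t)+\lambda(t)\big(U_i(t)-\bar b_i(t)\big)-\delta\lambda(t)U_i(t+1).$$
By (1), this is at least $\delta\lambda(t-1)U_i(t)-\delta\lambda(t)U_i(t+1)$. The sum telescopes, and $0\le U_i\le\max b_i/(1-\delta)$. ∎

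Taking $\lambda\equiv1$ and using concavity, every limit point of the time-averaged expected profile is sustainable. Hence, on a fixed network, no equilibrium has long-run average welfare above $V^*$. The benchmark is therefore the best that any equilibrium could sustain if the snapshot were permanent.

## IV. Proposed Rating Protocols

### A. Protocols with a Schedule

A *schedule* is a sequence $\sigma(t)\in\mathcal A_t$. It is *online* if $\sigma(t)$ depends only on $G_0,\dots,G_t$ and on the benefits restricted to $\mathcal A_t$.

A schedule defines a protocol with two ratings. In period $t$, agent $i$ is told to send $\sigma_{ij}(t)$ to each high-rated neighbor $j$, and nothing to low-rated neighbors. Agents enter with the high rating. Afterwards, an agent is rated high exactly when it complied in the previous period. Monitoring is perfect.

**Lemma 2.** *Compliance is optimal after every history if*
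$$c_i(\sigma(t))\le\delta\,b_i(\sigma(t+1))\qquad\text{for all }i,t.\tag{1}$$

*Proof.* If the others comply, their ratings do not depend on what $i$ does. The action of $i$ in period $t$ then affects only its cost in period $t$ and its benefit in period $t+1$. Compliance costs at most $c_i(\sigma(t))$ and earns $b_i(\sigma(t+1))$. Any other action has nonnegative cost and earns nothing. ∎

Our schedules satisfy (1) along every growth sequence, so the agents need no forecast of the growth.

### B. Moving Between Two Designs

Fix profiles $y,y'$ and an integer $\ell\ge1$, and let $y(p)=(1-p)y+py'$. We pass through $y(p_0),\dots,y(p_\ell)$, using one of two sets of parameters:

- Under Assumption 1: $\ \alpha=1/2$, $\ A=B$, $\ p_j=j/\ell$.
- Under Assumptions 1 and 2: $\ \alpha=1/3$, $\ A=10(B+1/\mu)$, $\ p_j=\sin^2\frac{j\pi}{2\ell}$.

**Lemma 3.** *Let $y,y'$ be sustainable and let $\epsilon=A\,\ell^{1-1/\alpha}$. Suppose that $b_i(y)\le b_i(y')$, or that agent $i$ has slack at least $\epsilon$ at both profiles. Then $c_i(y(p_{j-1}))\le\delta b_i(y(p_j))$ for $1\le j\le\ell$.*

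*Proof.* Put $\Delta=b_i(y)-b_i(y')\le B$, and read $\mu=0$ when $\alpha=1/2$. Linearity of the cost gives
$$c_i(y(p_{j-1}))\le\delta\big(b_i(y)-p_{j-1}\Delta\big)-\min\{s_i(y),s_i(y')\}.$$
Also,
$$b_i(y(p_j))\ge b_i(y)-p_j\Delta+\mu p_j(1-p_j)\Delta^2.$$
This settles the case $\Delta\le0$. For $\Delta>0$ it suffices to show
$$(p_j-p_{j-1})\Delta-\mu p_j(1-p_j)\Delta^2\le\epsilon.\tag{2}$$
If $\alpha=1/2$, the left side is at most $B/\ell=\epsilon$.

If $\alpha=1/3$, put $\phi=\pi/(2\ell)$. Then
$$p_j-p_{j-1}=\sin\big((2j-1)\phi\big)\sin\phi,\qquad 4p_j(1-p_j)=\sin^2(2j\phi).$$
For $j<\ell$ we have $\sin\phi\le\sin(2j\phi)$, and hence $\sin((2j-1)\phi)\le2\sin(2j\phi)$. Maximizing over $\Delta$ bounds the left side of (2) by
$$\frac{(p_j-p_{j-1})^2}{\mu\sin^2(2j\phi)}\le\frac{\pi^2}{\mu\ell^2}\le\epsilon .$$
For $j=\ell$, it is at most $B\sin^2\phi\le\epsilon$. ∎

Thus a move lasting $\ell$ periods can be made with a reserve of slack of order $1/\ell$ in general, and of order $1/\ell^2$ under curvature.

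> **Algorithm: Cross-Fading**
>
> *Initialization.* Choose the least integer $t_*\ge1$ with $At_*^{\alpha-1}\le\gamma$. Set $t_0=0$ and $y_{-1}=0$.
>
> *Epoch $k=0,1,\dots$, beginning in period $t_k$:*
>
> 1. Set $\ell_k=\lceil(t_k+t_*)^\alpha\rceil$, $\ \epsilon_k=A(t_k+t_*)^{\alpha-1}$ and $t_{k+1}=t_k+\ell_k$.
> 2. Set $y_k=(1-\epsilon_k/\gamma)\,x^*_{t_k}+(\epsilon_k/\gamma)\,z_{t_k}$.
> 3. With $\ell=\ell_k$, set $\sigma(t_k+j)=(1-p_j)y_{k-1}+p_jy_k$ for $0\le j\le\ell_k$.

Each epoch uses one solution of the static program of [1] and one margin profile. Given a common clock, the interpolation is done separately on each link. Ratings are never reset.

## V. Performance Analysis

### A. Arbitrary Concave Benefits

Let $H_T=1+\frac12+\dots+\frac1T$.

**Theorem 1.** *Fix $\delta\in(0,1)$.*

*(1) For every $T$, an online schedule that depends on $T$ satisfies (1) and obtains $\mathcal W_T\ge\mathcal V_T/H_T$ on every growing network.*

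*(2) For every $T$ and $\eta>0$, there is a growing network with $\mathcal V_T>0$ on which every equilibrium has $\mathcal W_T\le(1+\eta)\mathcal V_T/H_T$.*

*(3) For all integers $K\ge2$, $J\ge1$ and $T=K^J$, there is a growing network on which every snapshot has price of anarchy at most $K/(K-1)$, yet every equilibrium has $\mathcal W_T\le3\mathcal V_T/J$.*

*Proof.* For part (1), let
$$\sigma(t)=\sum_{u=0}^{\min\{t,T-1\}}\frac{x_u^*}{(T-u)H_T}.$$
This is a convex combination of sustainable profiles and $0$, so it is sustainable. It is also coordinatewise nondecreasing in $t$, so condition (1) holds. For $t<T$, concavity gives $W(\sigma(t))\ge\sum_{u\le t}V_u^*/((T-u)H_T)$. Summing over $t<T$ gives $\mathcal V_T/H_T$.

*The network for parts (2) and (3).* Fix arrival times $0=\tau_0<\tau_1<\dots<T$ and a small $\epsilon>0$. Put $v_k=1/(T-\tau_k)$ and $\chi=(1-\delta)/\delta$. A donor $D$ and its neighbor $D'$ are present from the start. At time $\tau_k$ a pair $E_k,E_k'$ arrives, linked to each other and to $D$. Let
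$$\delta b_D=3\min\{a_{D'D},\epsilon\},\qquad\delta b_{D'}=\min\{a_{DD'},\epsilon\},$$
$$\delta b_{E_k}=\min\{a_{E_k'E_k},\ v_ka_{DE_k}/\epsilon,\ v_k\},$$
and define $b_{E_k'}$ symmetrically.

Suppose $D$ and $D'$ exchange $\epsilon$, the donor sends $\epsilon$ to each member of pair $k$, and these two exchange $v_k$. This profile is sustainable, so
$$V_t^*\ge2\chi v_k\qquad(t\ge\tau_k).\tag{3}$$

*A pair's debt never falls.* Fix an equilibrium. Let $\beta_k(t)$ and $\Phi_k(t)$ be the sums of $\bar b_i(t)$ and of $U_i(t)$ over pair $k$. In every profile, the pair's total cost is at least $\delta$ times its total benefit. Hence $\Phi_k(t)\le(1-\delta)\beta_k(t)+\delta\Phi_k(t+1)$. By Lemma 1(1),
$$\delta\big(\Phi_k(t+1)-\Phi_k(t)\big)\ge(1-\delta)\big(\Phi_k(t)-\beta_k(t)\big)\ge0 .$$
So $\Phi_k(t)$ increases to a finite limit $\Phi_k^\infty$. Moreover, $\beta_k(t)\le\Phi_k^\infty$ and $\beta_k(t)\to\Phi_k^\infty$.

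*The donor must support all the limits at once.* In every profile,
$$s_D+s_{D'}\le2\epsilon-\sum_k\big(a_{DE_k}+a_{DE_k'}\big)\le2\epsilon-\epsilon\delta\sum_k\frac{b_{E_k}+b_{E_k'}}{v_k}.$$
Apply Lemma 1(2) to $D$ and $D'$ with $\lambda\equiv1$, and let its horizon tend to infinity. This gives $\delta\sum_k\Phi_k^\infty/v_k\le2$. Pair $k$ is present for $1/v_k$ of the first $T$ periods, and its expected utility in each is at most $(1-\delta)\Phi_k^\infty$. Therefore
$$\mathcal W_T\le2\chi+4\epsilon T/\delta.\tag{4}$$

For part (2), take $\tau_k=k$ for $0\le k<T$. Then (3) gives $\mathcal V_T\ge2\chi H_T$, and (4) gives the claim for small $\epsilon$.

For part (3), take $\tau_k=T-K^{J-k}$ for $0\le k<J$. Pair $k$ is the newest for at least $1/(2v_k)$ of the first $T$ periods, so $\mathcal V_T\ge\chi J$. For small $\epsilon$, (4) gives $\mathcal W_T\le3\chi$. While pair $k$ is the newest, and again for small $\epsilon$,
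$$V_t^{opt}\le2\chi\sum_{j\le k}v_j+4\epsilon/\delta\le2\chi v_k\frac{K}{K-1}.$$
Together with (3), this bounds the price of anarchy. ∎

Part (3) shows that a nearly optimal price of anarchy on every snapshot does not ensure efficiency under growth. These examples have no margin, and they use a donor of large degree and steep benefits. We next turn to better-behaved networks.

### B. Networks with a Margin

**Theorem 2.** *Let $\alpha=1/2$ under Assumption 1, and $\alpha=1/3$ under Assumptions 1 and 2. The cross-fading schedule is online and satisfies (1). For every $T\ge1$,*
$$R_T\le C\,T^\alpha\,V^*_{T-1}\le CB\,NT^\alpha ,$$
*where $N$ is the number of agents present in period $T-1$. The constant $C$ depends only on $B$, $\gamma$ and, when $\alpha=1/3$, on $\mu$.*

*Proof.* Each $y_k$ is sustainable and gives slack at least $\epsilon_k$ to the agents present at $t_k$. The $\epsilon_k$ decrease, and $\epsilon_k\ge A\ell_k^{1-1/\alpha}$. So an agent present at $t_{k-1}$ has enough slack at both ends of epoch $k$. Every other agent has $b_i(y_{k-1})=0$, as does every agent when $k=0$. Lemma 3 now gives (1).

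Put $L=\lceil(T+t_*)^\alpha\rceil$, and set $V_t^*=0$ for $t<0$. Consider $t<T$ with $t_k\le t<t_{k+1}$ and $k\ge1$. Concavity gives
$$W(\sigma(t))\ge(1-\epsilon_{k-1}/\gamma)\,V^*_{t_{k-1}}.$$
We have $t_{k-1}\ge t-2L$. Since $t_k+t_*$ at most doubles in each epoch, we also have $t+1\le4(t_{k-1}+t_*)$. Hence
$$W(\sigma(t))\ge V^*_{t-2L}-\frac{4A}{\gamma}(t+1)^{\alpha-1}V^*_{T-1}.$$
This also holds in epoch $0$, where the right side is nonpositive. Summing over $t<T$ yields
$$R_T\le\Big(2L+\frac{4A}{\alpha\gamma}T^\alpha\Big)V^*_{T-1}.\qquad∎$$

Neither exponent can be improved by more ratings, by other punishments or by knowledge of the future.

**Theorem 3.** *Fix $\delta\in(0,1)$ and $\alpha\in\{1/2,1/3\}$. There are positive constants $B,\gamma,\mu,c,C_0,T_0$, depending only on $\delta$, with the following property. For all $T\ge T_0$ and $N\ge C_0T^{1-\alpha}$, there is a growing network with at most $N$ agents such that:*

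- *all degrees are at most three, and the benefits are Lipschitz with a constant depending only on $\delta$;*
- *Assumption 1 holds, and Assumption 2 also holds if $\alpha=1/3$;*
- *every equilibrium has $R_T\ge c\,NT^\alpha$.*

*Proof.* See the Appendix. ∎

For example, when $N=T$, the optimal worst-case loss per period is $\Theta(\sqrt N)$ with a margin, and $\Theta(N^{1/3})$ with a margin and curvature.

### C. Comparison with Refreshing

The protocol of [1, Section VII] is designed in period $0$ and redesigned in each later period with probability $\rho$. A refresh erases the ratings, so the design program uses $(1-\rho)\delta$ in place of $\delta$. The welfare in each period is the value of that program on the graph seen at the last refresh.

**Proposition 1.** *(1) Under Assumption 1, refreshing with $\rho=T^{-1/2}$ has $R_T\le(1+B/\gamma)\sqrt T\,V^*_{T-1}$.*

*(2) Let every agent have benefit $4x/(1+x)$, fix $\delta\in(1/4,1)$, and let a separate star with three leaves arrive in each of the first $T$ periods. Then refreshing has $R_T=\Omega(T^{3/2})$ uniformly over $\rho\in[0,1]$, while cross-fading has $R_T=O(T^{4/3})$.*

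*Proof.* (1) If $\rho B>\gamma$, the claimed bound is at least $\mathcal V_T$ and there is nothing to prove. Otherwise, mix $x_t^*$ with $z_t$, giving $z_t$ weight $\rho B/\gamma$. Every present agent has slack at least $\rho B$, so the mixture is feasible for the discount factor $(1-\rho)\delta$. The smaller discount factor thus costs at most $(\rho B/\gamma)V^*_{T-1}$ per period. In addition, each increment $V_t^*-V_{t-1}^*$ is missed for at most $1/\rho$ periods in expectation. Hence $R_T\le(\rho BT/\gamma+1/\rho)V^*_{T-1}$.

(2) The bound for cross-fading follows from Section III-B and Theorem 2.

Let $w_\rho$ be the value of one star under refreshing, and put $w=w_0$. Section III-B shows that $w>0$. The unconstrained optimum is $4$, and it requires every agent to receive exactly $1$. The center then pays $3$ for a benefit of $2$, so $w<4$. Let $a^{opt}$ be the unconstrained optimum in which each leaf sends $1/3$. There the leaves have positive slack and the center has slack at least $-3$.

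Let $a$ attain $w_\rho$, and let $b_0\le3$ be the center's benefit at $a$. The center's slack at $a$ is at least $\rho\delta b_0$. So $(1-p)a+p\,a^{opt}$ is sustainable for $p=\rho\delta b_0/6\le1/2$, which gives $w\ge w_\rho+p(4-w)$. The leaves' benefits total at most four times the center's cost, so $w_\rho\le5b_0$. It follows that
$$w\ge w_\rho\Big(1+\frac{\rho\delta(4-w)}{30}\Big),$$
and hence $w-w_\rho=\Omega(\rho)$.

If $\rho\ge T^{-1/2}$, then $R_T\ge\sum_{t<T}(t+1)(w-w_\rho)=\Omega(T^{3/2})$. If $\rho<T^{-1/2}$, consider any period $t$ with $\sqrt T\le t<T$. With probability at least $1/2$, the last $\lfloor\sqrt T/2\rfloor$ stars are still idle, and each of them loses $w$. Again $R_T=\Omega(T^{3/2})$. ∎

## VI. Conclusions

Growth has a welfare cost even when it is fully anticipated and monitoring is perfect. Without a margin, the worst-case attainable fraction of the static benchmark is exactly $1/H_T$. With a margin, the optimal worst-case loss per agent in large networks is of order $\sqrt T$, and curvature lowers it to $T^{1/3}$. Two ratings suffice in all three regimes.

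Our lower bounds use heterogeneous agents, some of whom need complementary inputs. For identical agents with the estimation benefit, under the conditions of Section III-B, we have proved the $O(NT^{1/3})$ guarantee and its advantage over refreshing. Whether that special case admits a smaller exponent remains open.

## Appendix: Proof of Theorem 3

The network consists of a growing path with many three-agent cells attached. The path alternately has and lacks one spare unit of effort. A static design can gain from the spare unit by rerouting traffic inside every cell. The two routes in a cell have different lengths, so the promises that support them fall due at different times. We show by duality that no equilibrium can collect more than a vanishing share of the gain.

For convenience, efforts range over $[0,1/\delta]$. Replacing each $b_i(a)$ by $\delta b_i(a/\delta)$ restores the range $[0,1]$ and multiplies all payoffs by $\delta$, which changes only the constants. Constants in $O(\cdot)$ depend only on $\delta$.

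### A. The Network

Put $\ell=\lceil T^\alpha\rceil$ and $\kappa=1/\ell$. Take $T$ large enough that $\kappa\le(1-\delta)/4$. Let
$$M=\frac5\delta,\qquad\bar g=\frac{1-\delta}4,\qquad\theta=\frac1\delta-1-2\kappa\ \ge\ \frac{1-\delta}2 .$$
The remaining parameters are as follows.

| | $g(x)$ for $x\in[0,1]$ | number of cells $m$ | shift $v$ |
|---|---|---|---|
| $\alpha=1/2$ | $(1-\delta)\min\{x,\frac14,1-x\}$ | $\ell$ | $1/4$ |
| $\alpha=1/3$ | $(1-\delta)x(1-x)$ | $\ell^2$ | $\delta^2\kappa/22$ |

In both cases $\delta^2/22\le m\kappa v\le1/4$.

Define $f(x)=(x+g(x))/\delta$ on $[0,1]$, and $f(x)=1/\delta$ for $x\ge1$. This function is concave, and $f(0)=0$. On $[0,1]$ its slopes lie in $[1,2/\delta]$, and $\delta f(x)\ge x$. Moreover,
$$\delta f(x)\le x+\bar g\quad\text{for all }x\ge0,\text{ with equality at }x=\tfrac12.\tag{5}$$

*Topology.* Phase $k=0,1,\dots$ consists of periods $k\ell,\dots,(k+1)\ell-1$. During phase $k$, the path consists of the first $2m+k$ agents of the sequence $P_1,Q_1,P_2,Q_2,\dots$. Growth stops after period $T-1$. In an even phase the path ends with a $Q$-agent. In an odd phase it ends with a $P$-agent, called the *spare*.

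For each $j\le m$, a triangle $X_j,Y_j,Z_j$, called a *cell*, is present from the start, and $Y_j$ is linked to $P_j$. All degrees are at most three. The final number of agents is
$$n\le5m+T/\ell=O(T^{1-\alpha}).$$

*Benefits.* If $x$ is the total effort received from neighbors on the path, a $P$-agent has benefit $f(x)$ and a $Q$-agent has benefit $Mf(x)$. In a cell, dropping the index $j$,
$$b_X=f(a_{ZX}),\qquad b_Z=Mf\Big(\frac{a_{XZ}+a_{YZ}}{1+\bar g}\Big),\qquad b_Y=f(h),$$
where
$$h=\min\Big\{a_{XY},\ \frac{a_{ZY}}\theta,\ (1-\kappa)a_{XY}+\frac\kappa2+a_{PY}\Big\}.\tag{6}$$
These functions are concave and nondecreasing, and they vanish at $0$. Their values and Lipschitz constants are $O(1)$. In the profiles below, efforts that are not mentioned are zero.

*Margin.* Let each $P$-agent send $1/3$, and each $Q$-agent send $1$, to each of its neighbors on the path. In each cell let
$$a_{ZX}=1,\qquad a_{XY}=\tfrac12,\qquad a_{ZY}=\tfrac\theta2,\qquad a_{XZ}=a_{YZ}=\tfrac14 .$$
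The slacks of $P,Q,X,Y,Z$ are at least $\frac13,\frac23,\frac14,\frac14,\frac1\delta$ respectively. So Assumption 1 holds.

*Curvature.* Let $\alpha=1/3$. Each benefit has the form $M'f(\psi(a))$, where $M'\in\{1,M\}$ and $\psi$ is concave with values in $[0,1]$. Since $f$ is increasing and quadratic on $[0,1]$, mixing $a$ and $a'$ gains at least
$$M'\,\frac{1-\delta}\delta\,p(1-p)\big(\psi(a)-\psi(a')\big)^2.$$
Also $|b_i(a)-b_i(a')|\le(2M'/\delta)\,|\psi(a)-\psi(a')|$. So Assumption 2 holds with $\mu=\delta(1-\delta)/(4M)$.

### B. A Reference Profile

Define $a_t^\circ\in\mathcal A_t$ as follows. Each $Q_j$ that is present exchanges effort $1$ with $P_j$. In an odd phase, the spare receives $1$ from its neighbor and sends nothing. In each cell,
$$a_{ZX}=1,\qquad a_{XY}=a_{XZ}=\tfrac12,\qquad a_{ZY}=\tfrac\theta2,\qquad a_{YZ}=\tfrac12+\bar g .$$
Every $X$-, $Y$- and $P$-agent has slack $0$, except that the spare has slack $1$. The $Q$- and $Z$-agents have $\delta b_i=M$, which exceeds their costs. So $a_t^\circ$ is sustainable, and $V_t^*\ge W(a_t^\circ)$.

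### C. Static Designs Beat the Reference

**Claim 1.** *In every period $t<T$ of an odd phase, $V_t^*\ge W(a_t^\circ)+\delta^2/44$.*

*Proof.* Put $h'=\frac12+v$ and $\xi=\bar g-g(h')$. Then $\xi=0$ if $\alpha=1/2$, and $0\le\xi\le v^2$ if $\alpha=1/3$. Modify the reference in each cell by setting
$$a_{XY}=h',\quad a_{XZ}=1-h',\quad a_{ZY}=\theta h',\quad a_{PY}=\kappa v,\quad a_{YZ}=h'+g(h').$$
All three terms in (6) equal $h'$, so $X$ and $Y$ still have slack $0$. Agent $Z$ receives $1+\bar g-\xi\ge1$. Hence $\delta b_Z\ge4M/5$, which exceeds its cost $1+\theta h'\le1/\delta$.

The efforts $a_{PY}$ are financed by the spare. Put $\omega_j=\min\{j,m\}\kappa v\le1/4$. Let each $Q_j$ that is present receive $1-\omega_j$ from $P_j$ and $\omega_j$ from $P_{j+1}$. Every $P_j$ other than the spare sends $\omega_j-\omega_{j-1}$ off the path, so its cost remains
$$(1-\omega_j)+\omega_{j-1}+(\omega_j-\omega_{j-1})=1.$$
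The spare's cost is at most $1/4$. The benefits of the path agents and the total effort on path links are unchanged. The new profile is therefore sustainable.

In each cell, $b_Y$ rises by $(v-\xi)/\delta$ and $b_Z$ falls by at most $2M\xi/\delta=10\xi/\delta^2$. The effort received by the cell's members rises by $(v-\xi)+\theta v+\kappa v$. Since $1/\delta-1-\theta=2\kappa$, the welfare gain per cell is at least
$$\kappa v-11\xi/\delta^2\ge\kappa v/2 .$$
The $m$ cells together gain at least $\delta^2/44$. ∎

### D. Equilibria Barely Beat the Reference

**Claim 2.** *Every equilibrium has $\mathcal W_T\le\sum_{t<T}W(a_t^\circ)+O(n)$.*

*Proof.* Let $q(t)=3$ in even phases and $q(t)=1$ in odd phases. Assign multipliers $\lambda_i(t)$ as follows.

- The $Q$- and $Z$-agents have multiplier $0$.
- The $X$- and $Y$-agents have multiplier $\lambda(t)$, where $\lambda(-1)=3$ and $\lambda(t)=\lambda(t-1)+\kappa(2-q(t))$. This is a triangular wave in $[2,3]$.
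- The $P$-agents have multiplier $\nu(t)$. It equals $2$ at $t=-1$ and in even phases, and $\nu(t)=\delta\nu(t-1)$ in odd phases.

Because $\kappa\le2(1-\delta)$, all of these satisfy the hypothesis of Lemma 1(2) with $\Lambda=3$. Summing that inequality over the agents gives
$$\mathcal W_T\le\sum_{t<T}\max_{a\in\mathcal A_t}\mathcal L_t(a)+O(n),\tag{7}$$
where
$$\mathcal L_t(a)=\sum_i\Big[\big(1+\delta\lambda_i(t-1)\big)b_i(a)-\sum_j\big(1+\lambda_j(t)\big)a_{ji}\Big].$$

The $i$th bracket depends only on the efforts that $i$ receives. In it, effort from $j$ has price $1+\lambda_j(t)$. We check that $a_t^\circ$ maximizes every bracket. Efforts that do not enter $b_i$ are best set to zero, as they are in $a_t^\circ$.

- A $P$- or $X$-agent pays price $1$. Its weighted benefit has slope at least $1$ up to a total of $1$, and is constant afterwards. A total of $1$ is optimal.
- A $Q$-agent pays $1+\nu(t)\le3\le M$ to either neighbor. A total of $1$ is optimal.
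- A $Z$-agent pays $1+\lambda(t)\le4\le M/(1+\bar g)$ to either neighbor. A total of $1+\bar g$ is optimal.

It remains to treat $Y$. Write $q=q(t)$, and note that $q\le1+\nu(t)$ and $q\le1+\lambda(t)$. By (6), the amount that $Y$ pays is at least
$$
\begin{aligned}
&\big(1+\lambda(t)\big)a_{XY}+\theta h+q\Big(h-(1-\kappa)a_{XY}-\frac\kappa2\Big)\\
&\qquad\ge\big(1+\lambda(t)+\theta+q\kappa\big)h-\frac{q\kappa}2
=\Big(\frac1\delta+\lambda(t-1)\Big)h-\frac{q\kappa}2 .
\end{aligned}
$$
The inequality uses $a_{XY}\ge h$. The equality uses the definition of $\theta$ and the recursion for $\lambda$. By (5), the weighted benefit of $Y$ is at most $(1/\delta+\lambda(t-1))(h+\bar g)$. Its bracket is therefore at most
$$\Big(\frac1\delta+\lambda(t-1)\Big)\bar g+\frac{q\kappa}2 .$$
Equality holds at $a_{XY}=\frac12$, $a_{ZY}=\frac\theta2$, $a_{PY}=0$. Thus $a_t^\circ$ maximizes $\mathcal L_t$.

Finally,
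$$\mathcal L_t(a_t^\circ)-W(a_t^\circ)=\sum_i\Big[\big(\lambda_i(t-1)-\lambda_i(t)\big)\,\delta b_i(a_t^\circ)+\lambda_i(t)\,s_i(a_t^\circ)\Big].$$
For an $X$-, $Y$- or $P$-agent, $\delta b_i(a_t^\circ)$ is zero before its arrival and is a constant at most $1$ from then on. The first term therefore sums over $t$ to at most $3$. The second term is nonzero only during the single phase in which $i$ is the spare, where it sums to at most $2/(1-\delta)$. The total over all agents is $O(n)$, and (7) gives the claim. ∎

### E. Completing the Proof

At least $(T-\ell)/2$ of the first $T$ periods lie in odd phases. By Claims 1 and 2, every equilibrium has
$$R_T\ge\frac{\delta^2(T-\ell)}{88}-O(T^{1-\alpha})\ge\frac{\delta^2T}{100}$$
once $T\ge T_0(\delta)$.

Choose $C_0$ so that $n\le C_0T^{1-\alpha}$, and take $\lfloor N/n\rfloor\ge N/(2n)$ disjoint copies of the network. Claim 1 adds over the copies. So does Claim 2, because Lemma 1 applies to each agent in any equilibrium of the union. Hence
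$$R_T\ge\frac N{2n}\cdot\frac{\delta^2T}{100}\ge\frac{\delta^2}{200\,C_0}\,NT^\alpha.\qquad∎$$

## References

[1] J. Xu, Y. Song and M. van der Schaar, "Information sharing in networks of strategic agents," arXiv:1309.1815, 2013.

[2] M. Kandori, "Social norms and community enforcement," *Review of Economic Studies*, 1992.

[3] Y. Xiao and M. van der Schaar, "Socially-optimal design of service exchange platforms with imperfect monitoring," arXiv:1310.2323, 2013.

[4] J. Hörner and S. Takahashi, "How fast do equilibrium payoff sets converge in repeated games?" *Journal of Economic Theory*, 2016.

[5] T. Sugaya and A. Wolitzky, "Monitoring versus discounting in repeated games," *Econometrica*, 2023.

[6] S. Board, "Relational contracts and the value of loyalty," *American Economic Review*, 2011.

[7] D. Barron and M. Powell, "Policies in relational contracts," *American Economic Journal: Microeconomics*, 2019.

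[8] L. W. McKenzie, "Turnpike theory," *Econometrica*, 1976.

[9] R. El-Yaniv, A. Fiat, R. M. Karp and G. Turpin, "Optimal search and one-way trading online algorithms," *Algorithmica*, 2001.

[10] A. Bernstein, J. Holm and E. Rotenberg, "Online bipartite matching with amortized $O(\log^2 n)$ replacements," arXiv:1707.06063, 2017.

[11] D. Baby and Y.-X. Wang, "Optimal dynamic regret in exp-concave online learning," arXiv:2104.11824, 2021.
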